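\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\Screen}{\mathrm{Screen}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{Replicability Costs an Additive $\Theta(K/\rho^2)$ in Multi-armed Bandits,\\ Even Without a Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is $\rho$-replicable if two runs with a common seed and independent rewards draw the same sequence of arms with probability at least $1-\rho$. Let $K$ be the number of arms and $H$ the sum of the inverse suboptimality gaps. We give a $\rho$-replicable algorithm with regret $O(H(\log T+K/\rho^2))$, and we prove that the factor multiplying $H$ is optimal up to a universal constant for all $\rho\le1/2$ and $T\ge K^3/\rho^2$. Earlier upper bounds were quadratic in $K$ or multiplied $K/\rho^2$ by a power of $\log T$, and the earlier lower bound lost a factor $\log K$. Our algorithm does not know $T$: its whole infinite sequence of draws is replicated. It also attains the Lai--Robbins constant for Gaussian rewards. Finally, we determine what replication without a horizon costs. Under a mild uniformity condition, a second-order term $O(\sqrt{\log T}\,g(\log\log T))$ is attainable if and only if $\sum_k1/g(k)<\infty$. The optimal distribution-independent regret grows as $\sqrt{KT\log\log T}$.
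\end{abstract}

\section{Introduction}

A result earns trust when someone else can repeat the experiment behind it. For an adaptive experiment this is a demanding request, because the design depends on the data. The basic model of such an experiment is the multi-armed bandit problem. A forecaster draws one of $K$ arms in each round and pays the gap $\Delta_i$ between the best mean reward and that of the drawn arm. The total payment is the regret. Write $H=\sum_{i\ge2}1/\Delta_i$. With unit-variance Gaussian rewards, the optimal regret after $T$ rounds is $(2+o(1))H\log T$ \cite{LR85}, and upper confidence bound (UCB) algorithms attain it \cite{CGMMS13}.

\subsection{Replicability}

Two runs of UCB on independent rewards soon draw different arms. Esfandiari et al.\ \cite{EKK23}, following Impagliazzo et al.\ \cite{ILPS22}, asked for algorithms whose runs coincide with probability $1-\rho$ when they share a random seed. Their algorithms, and the later ones in \cite{KIYK24,DGSB26,DB26}, take the horizon $T$ as an input. That input is not always available.

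\begin{example}[An open-ended test]
A service tests $K$ designs with no planned end date and publishes its seed. An auditor repeats the test on new users. The allocations should match at whatever date the two parties compare their records.
\end{example}

One could restart a fixed-horizon algorithm on longer and longer intervals. Then $\rho$ has to be divided among infinitely many restarts, and the cost of replicability grows with time.

\subsection{Main results}

Komiyama, Ito, Yoshida and Koshino \cite{KIYK24} showed that the cost of replicability can be separated from the $\log T$ term. Their Replicable Successive Elimination (RSE) algorithm has regret
\begin{equation}\label{eq:rse}
O\left(H\left(\log T+\frac{K^2\log(K(\log T)/\rho)}{\rho^2}\right)\right).
\end{equation}
Deb and Banerjee \cite{DB26} recently reduced $K^2$ to $K$, but they gave up the separation: their bound multiplies $\rho^{-2}$ by $\log^2T\log^3(KT/\rho)$. They also proved a lower bound of $\Omega(HK/(\rho^2\log K))$. We obtain
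\begin{equation}\label{eq:main}
O\left(H\left(\log T+\frac{K}{\rho^2}\right)\right)
\end{equation}
for all $T$ at once, with an algorithm whose entire infinite sequence of draws is replicated (Theorem~\ref{thm:main}). Up to a constant, the factor multiplying $H$ cannot be reduced, even if $T$ is known (Theorem~\ref{thm:lower}).

The same algorithm has two further properties.
\begin{itemize}
\item Its regret is at most $(2+o(1))H\log T$, whereas \eqref{eq:rse} matches the optimal leading term only up to a constant factor. An integral test decides which second-order terms are possible without a horizon (Theorems~\ref{thm:main} and~\ref{thm:test}). For instance, $\sqrt{\log T}(\log\log T)^{1.01}$ is possible and $\sqrt{\log T}\log\log T$ is not.
\item Its distribution-independent regret is $O(\sqrt{KT(\log\log T+K/\rho^2)})$. Without a horizon, the iterated logarithm is necessary (Theorem~\ref{thm:lil}).
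\end{itemize}

After the setup (Section~\ref{sec:setup}), we introduce an elimination step whose probability of nonreplication is paid for by the arms it is about to remove (Section~\ref{sec:screen}). Section~\ref{sec:alg} builds the algorithm on this step, and Section~\ref{sec:lower} states the lower bounds. Table~\ref{tab} compares the results. All proofs are in the appendix.

\begin{table}[t]
\centering\small
\caption{Regret bounds for $\rho$-replicable $K$-armed bandits, with gaps in increasing order. The earlier upper bounds need the horizon; ours do not. The lower bounds in the second block hold on some model, for long horizons.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Type & Reference & Bound\\
\midrule
Upper bound & \cite{KIYK24} & $O\big(H(\log T+K^2\rho^{-2}\log(K(\log T)/\rho))\big)$\\
& \cite{DB26} & $O\big(\rho^{-2}\log^2T\log^3(KT/\rho)\sum_{i\ge2}i/\Delta_i\big)$\\
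& Theorem~\ref{thm:main} & $O\big(H\log T+\rho^{-2}\sum_{i\ge2}\min\{K,i\log^2K\}/\Delta_i\big)$\\
\midrule
Lower bound & \cite{DB26} & $\Omega\big(HK\rho^{-2}/\log K\big)$\\
& Theorem~\ref{thm:lower} & $\Omega\big(H(\log T+K\rho^{-2})\big)$\\
\midrule
Distribution- & \cite{KIYK24} & $O\big(\sqrt{KT(\log T+K^2\rho^{-2}\log(K(\log T)/\rho))}\big)$\\
independent & Theorem~\ref{thm:main} & $O\big(\sqrt{KT(\log\log T+K\rho^{-2})}\big)$\\
& Theorem~\ref{thm:lil} & $\Omega(\sqrt{KT\log\log T})$ infinitely often, without a horizon\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}

There are $K\ge2$ arms. The $n$-th draw of arm $i$ returns $r_{i,n}=\mu_i+\eta_{i,n}$, where the $\eta_{i,n}$ are independent and subgaussian. We scale the rewards so that $\E[e^{s\eta_{i,n}}]\le e^{s^2/2}$ for all $s$. The array $(r_{i,n})_{i\in[K],n\ge1}$ is the \emph{dataset}, and its law is the \emph{model}. A \emph{Gaussian model} has standard normal noise and means in $[0,1]$. In general, the means lie in an interval of known length $S\ge1$, which we treat as a constant, as in \cite{KIYK24}.

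Except in the proofs of the lower bounds, we index the arms so that $\mu_1\ge\dots\ge\mu_K$. The algorithm does not know this order. Let $\Delta_i=\mu_1-\mu_i$. Statements involving $H$ or $1/\Delta_i$ assume $\Delta_2>0$. Let $I_t$ be the arm drawn in round $t$, let $N_i(t)$ count the draws of arm $i$ up to round $t$, and let
\[
\Reg(T)=\sum_i\Delta_iN_i(T).
\]
An algorithm is a measurable rule that chooses $I_t$ from the past rewards and a seed $U$, which is independent of the dataset.

\begin{definition}[Replicability]
Run an algorithm twice, with the same seed and two independent datasets from the same model. It is \emph{$\rho$-replicable at horizon $T$} \cite{EKK23} if, for every model, the first $T$ draws of the two runs agree with probability at least $1-\rho$. It is \emph{anytime $\rho$-replicable} if it does not use $T$ and, for every model,
\[
\Prob\big[I^{(1)}_t=I^{(2)}_t\text{ for all }t\ge1\big]\ge1-\rho .
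\]
\end{definition}

Throughout, $T\ge3$ and $\lambda_t=1+\log t$. Constants in $O(\cdot)$ depend only on $S$. Constants in $O_*(\cdot)$ may also depend on the model and on the algorithm, including $K$ and $\rho$. We write $\hmu_i(n)$ for the average of $r_{i,1},\dots,r_{i,n}$.

\begin{lem}[Concentration inequality]\label{lem:conc}
For every arm $i$, $M\ge1$ and $y\ge0$,
\[
\Prob\big[\exists n\in[M,2M]:\ \sqrt n\,|\hmu_i(n)-\mu_i|\ge y+3\big]\le e^{-y^2/2}.
\]
\end{lem}

\section{An Elimination Step and Its Probability of Nonreplication}\label{sec:screen}

Deciding on each arm separately leads to the factor $K^2$ in \eqref{eq:rse}. Deciding on all arms jointly saves a factor $K$, but \cite{DB26} then divides $\rho$ among $\log T$ phases. With infinitely many phases, most phases must cost nothing. We therefore remove a group of arms only when it is large or its gaps are large.

\begin{definition}[Heavy sets]
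Let $A$ be a set of $m$ arms, $v\in[0,\infty)^A$ and $h>0$. A set $E\subseteq A$ is \emph{$(v,h)$-heavy} if $v_i\ge h\sqrt{m/|E|}$ for all $i\in E$. The empty set is heavy and unions of heavy sets are heavy. Hence there is a largest heavy set, denoted by $\Heavy(v,h)$.
\end{definition}

\begin{definition}[Screening]
Given estimates $x\in\mathbb R^A$ and a precision $\eps>0$, let $\theta=\eps/\lambda_K$ and
\[
z_i(x)=\eps+\theta\log\sum_{j\in A}e^{x_j/\theta}-x_i,\qquad y_i=2^{\xi_i}z_i(x),
\]
where the $\xi_i$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. The \emph{outcome} consists of the set $E=\Heavy(y,8\eps)$ and the \emph{labels} $\ell_i=2^{\lfloor\log_2y_i\rfloor-2}$ for $i\in E$. Let $P_x$ be its law, which has finite support in a countable set. The seed supplies an independent standard exponential variable $X_o$, called a clock, for each outcome $o$. The procedure $\Screen(A,x,\eps)$ returns the outcome that minimizes $X_o/P_x(o)$.
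\end{definition}

The returned outcome has positive probability under $P_x$, so it is produced by some $\xi\in[-1,1]^A$. The clocks implement correlated sampling \cite{KT02,Hol09}.

Let $\eps_p=S2^{-p}$. The \emph{ideal screening sequence} starts from $A_1=[K]$. In phase $p$ it calls $\Screen(A_p,\mu,\eps_p)$ on the true means, with fresh clocks, and removes the returned set to obtain $A_{p+1}$. Put
\[
m_p=|A_p|,\qquad B_p=\Heavy\big((\Delta_i)_{i\in A_p},\,\eps_p/2\big).
\]

\begin{thm}[Screening]\label{thm:screen}
The ideal screening sequence has the following properties for every $p$.
\begin{enumerate}
\item[(i)] Arm $1$ belongs to $A_p$, the average gap in $A_p$ is at most $64\eps_p$, and every label satisfies $\Delta_i/16\le\ell_i\le\Delta_i$.
\item[(ii)] $|B_p|\le2(m_p-m_{p+7})$.
\item[(iii)] Condition on the clocks of the phases before $p$. Fix $n\ge\lambda_K^2/\eps_p^2$ and let $x=(\hmu_i(n))_{i\in A_p}$. If both calls use the clocks of phase $p$, then
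\[
\Prob\Big[\max_{i\in A_p}|x_i-\mu_i|\le\frac{\eps_p}4,\ \Screen(A_p,x,\eps_p)\ne\Screen(A_p,\mu,\eps_p)\Big]\le\frac{30\,|B_p|}{\eps_p\sqrt{m_p\,n}} .
\]
\end{enumerate}
\end{thm}

By (ii), $\sum_p|B_p|/\sqrt{m_p}=O(\sqrt K)$. Thus a sample size of order $K/(\rho\eps_p)^2$ keeps the sum of the probabilities in (iii), over all phases, of order $\rho$.

\section{An Anytime Algorithm for the $K$-armed Bandit Problem}\label{sec:alg}

Without a horizon no arm can be dropped for good, since a wrong elimination would cause linear regret. Guarded Replicable UCB (Algorithm~\ref{alg:main}) therefore keeps drawing the removed arms, at a rate set by replicable lower bounds $d_i$ on their gaps. The labels give these gaps up to a constant factor. Randomly rounded means later give them up to a factor $1+o(1)$. A guard compares each proposed draw with the raw data. If the guard ever objects, the algorithm turns into ordinary UCB.

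The algorithm has one design parameter, a nondecreasing function $g:[0,\infty)\to[1,\infty)$ with $G=\sum_{k\ge0}1/g(k)<\infty$. We assume $g(x)\le(1+x)^2$. This loses nothing, because $g$ may be replaced by its minimum with $(1+x)^2$. For $1\le n\le t$ define
\begin{align*}
\psi(m)&=\min\{K,\,m\lambda_K^2\}, &
\gamma(n)&=3+\sqrt{2\log\big(8K(2+\log_2n)^2/\rho\big)},\\
c(t,n)&=3+\sqrt{2\log(t\lambda_t^3/n)}, &
b(t,n)&=\frac{c(t,n)+\gamma(t)}{\sqrt n}.
\end{align*}
The seed also supplies independent uniform variables $V_0,V_1,\dots$ on $[0,1]$. The rounded means are
\[
R_{i,k}=w_k\left\lfloor\frac{\hmu_i(4^k)}{w_k}+V_k\right\rfloor,\qquad w_k=\frac{8KG}{\rho}\,g(k)\,2^{-k}.
\]

\begin{alg}[Guarded Replicable UCB]\label{alg:main}
Draw each arm once, and set $A=[K]$ and $p=1$. In round $t>K$, write $N_i=N_i(t-1)$, $k_i=\lfloor\log_4N_i\rfloor$ and $\UCB_i=\hmu_i(N_i)+c(t,N_i)/\sqrt{N_i}$, and do the following.
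\begin{enumerate}
\item \emph{Screening.} While all arms in $A$ have the same count $n$ and
\begin{equation}\label{eq:trigger}
\eps_p\sqrt n\ \ge\ 5040\sqrt{\psi(|A|)}/\rho+4\gamma(n),
\end{equation}
call $\Screen(A,(\hmu_i(n))_{i\in A},\eps_p)$ with the clocks of phase $p$, remove the returned arms from $A$, store their labels, and increase $p$ by one.
\item \emph{Proposal.} Set $d_i=0$ for $i\in A$. For $i\notin A$ set
\[
d_i=\max\Big\{\ell_i,\ \max_{j:\,N_j\ge4^{k_i}}R_{j,k_i}-R_{i,k_i}-w_{k_i}\Big\}.
\]
Propose the arm $i$ that maximizes $b(t,N_i)-d_i$, breaking ties in a fixed order.
\item \emph{Guard.} Accept the proposal and draw $i$ if
\begin{align}
\max_j\UCB_j&\le\frac1{|A|}\sum_{j\in A}\hmu_j(N_j)+2b(t,N_i)+64\eps_p &&\text{when }i\in A,\label{eq:guard1}\\
\max_j\UCB_j&\le\UCB_i+\frac{2\gamma(t)}{\sqrt{N_i}}+\min\{16\,b(t,N_i),\,2w_{k_i}\} &&\text{when }i\notin A.\label{eq:guard2}
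\end{align}
Otherwise reject it, abandon Steps 1--3, and draw an arm maximizing $\UCB_j$ in this and every later round.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:main}
Let $0<\rho\le1/2$. Algorithm~\ref{alg:main} is anytime $\rho$-replicable, and for all $T\ge3$ it satisfies
\begin{align}
\E[\Reg(T)]&=O\left(\sum_{i=2}^K\frac1{\Delta_i}\left(\log T+\frac{\min\{K,\,i\log^2K\}}{\rho^2}\right)\right),\label{eq:A}\\
\E[\Reg(T)]&=O\left(\sqrt{KT\left(\log\log T+\frac K{\rho^2}\right)}\right),\label{eq:B}\\
\E[\Reg(T)]&\le2H\log T+O_*\big(\sqrt{\log T}\;g(\log\log T)\big).\label{eq:C}
\end{align}
\end{thm}

Bound \eqref{eq:A} implies \eqref{eq:main}. Up to a constant, it is at most both \eqref{eq:rse} and the rank-weighted bound of \cite{DB26} on every model. Its replicability term does not depend on $T$.

\section{Regret Lower Bounds for Replicable Algorithms}\label{sec:lower}

The first lower bound allows the algorithm to know the horizon.

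\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $K\ge2$, $0<\rho\le1/2$ and $T\ge K^3/\rho^2$. Every algorithm that is $\rho$-replicable at horizon $T$ on Gaussian models has a Gaussian model, with means in $[1/4,3/4]$ and a unique best arm, on which
\[
\E[\Reg(T)]\ge c_0H\left(\log T+\frac K{\rho^2}\right).
\]
The same holds with Bernoulli models in place of Gaussian models.
\end{thm}

\begin{remark}[Comparison with the upper bound]
In this range of parameters, the smallest $\beta$ for which a $\rho$-replicable algorithm can guarantee $\E[\Reg(T)]\le\beta H$ on all models is $\Theta(\log T+K/\rho^2)$, whether or not $T$ is known. Theorem~\ref{thm:lower} removes the factor $\log K$ from the lower bound of \cite{DB26} and covers all $\rho\le1/2$. It asks for a horizon that is longer by a factor of order $\sqrt K$.
\end{remark}

The other two bounds concern anytime algorithms. A second-order lower bound needs some uniformity over models. We call an algorithm \emph{regular} if there is a constant $C$ such that $\E[\Reg(T)]\le C((\log T)/\Delta)^C$ for all $T\ge3$ and all Gaussian models whose best arm leads by $\Delta>0$. This is weaker than the uniform super-fast convergence used for the same purpose in \cite{GMS19}. Algorithm~\ref{alg:main} is regular by \eqref{eq:A}.

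\begin{thm}\label{thm:test}
Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing with $\sum_k1/g(k)=\infty$. Consider a regular algorithm that is anytime $\rho$-replicable for some $\rho<1$. For Lebesgue-almost every $\mu\in[0,1]^K$, its regret on the Gaussian model with means $\mu$ satisfies
\[
\limsup_{T\to\infty}\frac{\E[\Reg(T)]-2H\log T}{\sqrt{\log T}\;g(\log\log T)}=\infty .
\]
\end{thm}

\begin{thm}\label{thm:lil}
Every anytime $\rho$-replicable algorithm satisfies
\[
\limsup_{T\to\infty}\ \sup_{\text{Gaussian models}}\ \frac{\E[\Reg(T)]}{\sqrt{KT\log\log T}}\ge\frac{1-\rho}{17}.
\]
\end{thm}

\begin{remark}[Comparison with nonreplicable algorithms]
The condition on $g$ in \eqref{eq:C} is therefore necessary and sufficient, and \eqref{eq:B} has the optimal order as $T\to\infty$. Without replicability, anytime algorithms achieve a second-order term $O_*(\sqrt{\log T})$ \cite{CGMMS13} and a distribution-independent regret $O(\sqrt{KT})$ \cite{DP16}. Anytime replicability rules out both, for every $\rho<1$.
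\end{remark}

\section{Related Work}

Replicability was defined in \cite{ILPS22}, which also introduced the random rounding behind our $R_{i,k}$. Replicable bandits were first studied in \cite{EKK23}, and the additive form of the regret is due to \cite{KIYK24}. Running UCB on replicable mean estimates appears in \cite{DGSB26,BGSCM26}, with regret of order $HK^2/\rho^2$ times a power of $\log T$.

The closest work is \cite{DB26}. Joint elimination and rank-weighted regret come from there. So does the plan of our proof of Theorem~\ref{thm:lower}: take a smoothed inverse square root of the number of draws, bound its variation using the orthogonality of the scores of different arms, and integrate over a cube of models. Our additions to that plan are a nonuniform prior, a weighted form of the variation bound, and the use of the faces on which an arm is the best one.

\paragraph{Joint rounding.}
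Correlated sampling is an established tool for replicability \cite{BGH23}. Combining it with a squared-cosine product density goes back to the spherical cubes of \cite{KORW08}. Such tilings were connected to replicable mean estimation in \cite{HIKLY24}. Our rule $\Heavy$ is a step-up rule in the style of Benjamini and Hochberg \cite{BH95}.

\paragraph{Guarantees that hold at all times.}
Confidence widths based on $\log(t/n)$ follow \cite{Lai87,AB09,DP16}. The proof of Theorem~\ref{thm:lil} adapts the method of summing testing errors over separated time scales \cite{Far64,DH24}. The proof of Theorem~\ref{thm:test} counts the gaps of a set on the line at each scale, in the spirit of \cite{BT54}.

\section{Discussion}

We have determined, up to a constant, the best guarantee of the form $\beta H$ for replicable bandits, and we have shown that it needs no knowledge of the horizon. Some questions are not answered here. Theorem~\ref{thm:lower} concerns the worst model. When all gaps are comparable, the explore-then-commit bound of \cite{KIYK24}, which RSE also satisfies, can be smaller than \eqref{eq:A}, and we do not recover it. We also do not claim that the term $K/\rho^2$ in \eqref{eq:B} is optimal.

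\subsection{Summary for Practitioners}

Replicability leaves the order of the regret unchanged on all models once $\log T$ is of order $K/\rho^2$, and this threshold is sharp. The end date of the experiment need not be fixed. Our guarantees concern the number of draws only. The constants are large, and a direct implementation of $\Screen$ takes time exponential in $K$.

\appendix

\section{Proofs on the Elimination Step}

We first recall the guarantee of correlated sampling.

\begin{lem}\label{lem:cs}
Let $P,P'$ be finitely supported distributions and let $(X_o)$ be independent standard exponential variables. The minimizers of $X_o/P(o)$ and of $X_o/P'(o)$ differ with probability at most $2\,\TV(P,P')$.
\end{lem}

\begin{proof}
Let $\delta=\TV(P,P')$. For $o$ in both supports, both minimizers equal $o$ with probability
\[
\Big(\sum_{o'}\max\Big\{\frac{P(o')}{P(o)},\frac{P'(o')}{P'(o)}\Big\}\Big)^{-1}\ge\frac{\min\{P(o),P'(o)\}}{1+\delta}.
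\]
The sum over $o$ is at least $(1-\delta)/(1+\delta)\ge1-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Since $\theta\log K\le\eps$, every $x$ satisfies
\begin{equation}\label{eq:z}
\max_jx_j-x_i+\eps\ \le\ z_i(x)\ \le\ \max_jx_j-x_i+2\eps .
\end{equation}
An arm maximizing $x_j$ thus has $y_i\le4\eps$, while a removed arm has $y_i\ge8\eps$. So $\Screen$ never removes a maximizer of $x$.

\medskip\noindent\textbf{(i) Accuracy.}
By the last observation $1\in A_p$, so $\Delta_i+\eps_p\le z_i(\mu)\le\Delta_i+2\eps_p$. A removed arm has $z_i(\mu)\ge4\eps_p$, and hence $\Delta_i\ge2\eps_p$ and $y_i\in[\Delta_i/2,4\Delta_i]$. Since $\ell_i\in(y_i/8,y_i/4]$, the claim on labels follows.

Let $E$ be the removed set. The $r$-th largest $y_i$ among the survivors is less than $8\eps_p\sqrt{m_p/(|E|+r)}$, since otherwise $E$ could be enlarged. The average of $\sqrt{m_p/s}$ over $|E|<s\le m_p$ is at most its average over $1\le s\le m_p$, which is at most $2$. Since $\Delta_i\le2y_i$, the average gap in $A_{p+1}$ is at most $32\eps_p=64\eps_{p+1}$. In $A_1$ it is at most $S=2\eps_1$.

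\medskip\noindent\textbf{(ii) Half of $B_p$ is soon removed.}
Let $B'=B_p\cap A_{p+6}$. If $|B'|\le|B_p|/2$, the claim holds. Otherwise, in phase $p+6$ every $i\in B'$ has
\[
y_i\ge\frac{\Delta_i}2\ge\frac{\eps_p}4\sqrt{\frac{m_p}{|B_p|}}\ge16\eps_{p+6}\sqrt{\frac{m_{p+6}}{2|B'|}}\ge8\eps_{p+6}\sqrt{\frac{m_{p+6}}{|B'|}} .
\]
So all of $B'$ is removed in that phase, and the claim holds again.

\medskip\noindent\textbf{(iii) Stability.}
We drop the index $p$. Let $\delta_i=z_i(x)-z_i(\mu)$, and suppose first that $x$ is a fixed vector with $\max_i|x_i-\mu_i|\le\eps/4$. Then $|\delta_i|\le\eps/2$. For either input, $x$ or $\mu$, and every $\xi$, we have $y_i\le3z_i(\mu)\le3\Delta_i+6\eps$. Each member of a $(y,8\eps)$-heavy set $E$ therefore has $\Delta_i\ge\frac23\eps\sqrt{m/|E|}$, which gives $E\subseteq B$. Hence, for both inputs, the outcome is the same function of $(y_i)_{i\in B}$.

Changing the input from $\mu$ to $x$ shifts $\log_2y_i$ by $s_i=\log_2(z_i(x)/z_i(\mu))$. Both $z_i(x)$ and $z_i(\mu)$ exceed $\Delta_i$, so for $i\in B$,
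\[
|s_i|\le\frac{|\delta_i|}{\Delta_i\log2}\le\frac{2|\delta_i|}{\eps\log2}\sqrt{\frac{|B|}m}.
\]
The square root $\varphi$ of the density of $\xi_i$ is absolutely continuous on $\mathbb R$, so $\|\varphi(\cdot-s)-\varphi\|_2\le|s|\,\|\varphi'\|_2=\pi|s|/2$. Total variation is at most the $L^2$ distance between root densities, and the square of this distance is subadditive over products. Therefore
\begin{equation}\label{eq:tv}
\TV(P_x,P_\mu)\le\frac\pi2\Big(\sum_{i\in B}s_i^2\Big)^{1/2}\le\frac5\eps\sqrt{\frac{|B|}m}\Big(\sum_{i\in B}\delta_i^2\Big)^{1/2}.
\end{equation}

Now let $x$ be the vector of empirical means. Let $\eta_j=x_j-\mu_j$, and let $q$ be the probability vector with $q_j\propto e^{\mu_j/\theta}$. Then $\delta_i=Y-\eta_i$, where $Y=\theta\log\sum_jq_je^{\eta_j/\theta}$. Jensen's inequality and $1/\theta\le\sqrt n$ give
\[
|Y|\le\theta\log\sum_jq_je^{|\eta_j|/\theta}\le\frac1{\sqrt n}\log\sum_jq_je^{\sqrt n|\eta_j|}.
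\]
Each $\sqrt n\,\eta_j$ is $1$-subgaussian, so $n\E[Y^2]\le\E[e^{\sqrt n|Y|}]\le2\sqrt e\le4$. Together with $n\E[\eta_i^2]\le1$, this yields $\E[\delta_i^2]\le9/n$. The right side of \eqref{eq:tv} thus has expectation at most $15|B|/(\eps\sqrt{mn})$. The clocks are independent of $x$, and Lemma~\ref{lem:cs} finishes the proof.
\end{proof}

\section{Proofs on Algorithm~\ref{alg:main}}

\subsection{Deviations and sweeps}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $z=y+3$. Split $[M,2M]$ into $\lceil z^2\rceil\le2z^2$ intervals $[m,m']$ of equal length, so that $m'/m\le1+z^{-2}$. By the maximal inequality for subgaussian sums, the event occurs within a given interval with probability at most $2e^{-z^2m/(2m')}\le2e^{-(z^2-1)/2}$. The total is at most
\[
4(y+3)^2e^{-3y-4}e^{-y^2/2}\le36e^{-4}e^{-y^2/2}\le e^{-y^2/2}.\qedhere
\]
\end{proof}

The analysis uses the following functions of the dataset:
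\[
Z=\sup_{i,n}\big(\sqrt n\,|\hmu_i(n)-\mu_i|-\gamma(n)\big)_+,\qquad
\zeta_t=\max_{1\le n\le t}\Big(\mu_1-\hmu_1(n)-\frac{c(t,n)}{\sqrt n}\Big)_+ .
\]
In round $t$ we have $\max_j\UCB_j\ge\mu_1-\zeta_t$.

\begin{lem}\label{lem:dev}
For $z\ge0$ and $x>0$,
\[
\Prob[Z>z]\le\frac\rho8e^{-z^2/2},\qquad
\sum_{t\ge1}\E\big[\zeta_t\Ind[\zeta_t\ge x]\big]\le\frac{32}x,\qquad
\sum_{t\ge1}\Prob\big[\zeta_t\ge\lambda_t^{-1/2}\big]\le16 .
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:conc} with $M=2^j$ for $j\ge0$. With $y=\gamma(M)-3+z$, each arm and block contributes at most $\rho e^{-z^2/2}/(8K(j+2)^2)$ to $\Prob[Z>z]$. This gives the first claim. With $y=\sqrt{2\log_+(t\lambda_t^3/(2M))}+x\sqrt M$, we get
\[
\Prob[\zeta_t\ge x]\le\sum_{j\ge0}\frac{2^{j+1}}{t\lambda_t^3}e^{-x^22^j/2}\le\frac4{t\lambda_t^3}\int_0^\infty e^{-x^2s/2}\,ds=\frac8{t\lambda_t^3x^2}.
\]
The other two claims follow from this tail bound and $\sum_t1/(t\lambda_t^2)\le2$.
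\end{proof}

\begin{lem}\label{lem:sweep}
Up to the first rejection, the following hold for every dataset, where $n$ is the smallest count in $A$.
\begin{enumerate}
\item[(i)] A proposed arm $i\notin A$ has $N_i<n$ and $d_i<b(t,N_i)$.
\item[(ii)] A proposed arm $i\in A$ has $N_i=n$. In that round $t\le2Kn$, and \eqref{eq:trigger} is false.
\end{enumerate}
\end{lem}

\begin{proof}
The set $A$ is never empty, because $\Screen$ keeps the empirical leader. The function $b(t,\cdot)$ is positive and strictly decreasing, and $d_i$ is zero on $A$ and positive elsewhere. This gives (i) and the first claim of (ii). The set $A$ and the index $p$ change only when all counts in $A$ are equal. By induction every count is at most $n+1$, so $t\le K(n+1)\le2Kn$ in case (ii). The loop in Step 1 ended when all counts in $A$ were $n$, and neither side of \eqref{eq:trigger} has changed since.
\end{proof}

The accepted draws from $A$ thus form \emph{sweeps}. Sweep $n$ raises the count of each arm in $A$ from $n$ to $n+1$, and $A$ is constant during it.

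\subsection{Replicability of Algorithm~\ref{alg:main}}

Consider the ideal screening sequence. Put $n_0=1$, and let $n_p$ be the smallest $n\ge n_{p-1}$ that satisfies \eqref{eq:trigger} with $|A|=m_p$. The pair $(A_p,n_p)$ is determined by $\mu$ and the clocks before phase $p$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(G1)] $Z=0$;
\item[(G2)] $R_{i,k}=w_k\lfloor\mu_i/w_k+V_k\rfloor$ for all $i$ and $k$;
\item[(G3)] $\Screen(A_p,(\hmu_i(n_p))_{i\in A_p},\eps_p)=\Screen(A_p,\mu,\eps_p)$ for all $p$.
\end{enumerate}

\begin{lem}\label{lem:good}
$\Prob[\mathcal G]\ge1-\rho/2$.
\end{lem}

\begin{lem}\label{lem:accept}
Under $\mathcal G$, every proposal is accepted, and the sequence of draws is a function of $\mu$ and the seed.
\end{lem}

\begin{proof}[Proof of the replicability part of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, $\mathcal G$ holds in both runs with probability at least $1-\rho$. By Lemma~\ref{lem:accept}, the runs then agree in every round.
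\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
By Lemma~\ref{lem:dev}, (G1) fails with probability at most $\rho/8$. Since $V_k$ is uniform, (G2) fails with probability at most
\[
\sum_{i,k}\frac{\E|\hmu_i(4^k)-\mu_i|}{w_k}\le K\sum_k\frac{2^{-k}}{w_k}=\frac\rho8 .
\]
We have $\psi(m)\ge\lambda_K^2/2$ for all $m\ge1$, so \eqref{eq:trigger} implies $n_p\ge\lambda_K^2/\eps_p^2$. Under (G1) it also implies $|\hmu_i(n_p)-\mu_i|\le\eps_p/4$. By Theorem~\ref{thm:screen}(iii), the probability that (G1) holds and (G3) fails is at most
\[
\frac{30\rho}{5040}\ \E\sum_p\frac{|B_p|}{\sqrt{m_p\psi(m_p)}} .
\]
Each integer $j$ lies in $(m_{p+7},m_p]$ for at most seven values of $p$. By Theorem~\ref{thm:screen}(ii), the sum is at most
\[
2\sum_p\ \sum_{m_{p+7}<j\le m_p}\frac1{\sqrt{j\psi(j)}}\le14\sum_{j=1}^K\Big(\frac1{\sqrt{jK}}+\frac1{j\lambda_K}\Big)\le42 .
\]
This contributes $\rho/4$, and the three contributions add up to $\rho/2$.
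\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Suppose that all proposals before round $t$ were accepted. By (G3) and induction on $p$, the $p$-th call to $\Screen$ is made on $A_p$ at count $n_p$ and returns the ideal outcome. With (G2), this shows that the proposals up to round $t$ depend only on $\mu$ and the seed. It remains to show that the proposal $i$ of round $t$ is accepted.

By (G2), $R_{j,k}-R_{j',k}$ is within $w_k$ of $\mu_j-\mu_{j'}$. With Theorem~\ref{thm:screen}(i), this gives $d_j\le\Delta_j$ for all $j$. By (G1) and the choice of $i$, every arm $j$ satisfies
\begin{equation}\label{eq:ucb}
\UCB_j\le\mu_j+b(t,N_j)\le\mu_1+b(t,N_j)-d_j\le\mu_1+b(t,N_i)-d_i .
\end{equation}

Suppose $i\in A$. All counts in $A$ are at least $N_i$. By (G1) and Theorem~\ref{thm:screen}(i), the average of $\hmu_j(N_j)$ over $A$ is at least $\mu_1-64\eps_p-b(t,N_i)$. So \eqref{eq:ucb} gives \eqref{eq:guard1}.

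Suppose $i\notin A$. By (G1), the right side of \eqref{eq:ucb} is at most $\UCB_i+2\gamma(t)/\sqrt{N_i}+\Delta_i-d_i$. Lemma~\ref{lem:sweep}(i) gives $\Delta_i\le16\ell_i\le16d_i<16\,b(t,N_i)$. It also gives $N_1>N_i\ge4^{k_i}$, because $1\in A$. Hence $d_i\ge R_{1,k_i}-R_{i,k_i}-w_{k_i}\ge\Delta_i-2w_{k_i}$. These two bounds on $\Delta_i-d_i$ give \eqref{eq:guard2}.
\end{proof}

\subsection{Regret bound of Algorithm~\ref{alg:main}}

This part does not assume $\mathcal G$. The initial draws, and the at most one sweep that is incomplete at time $T$, cost at most $2\min\{\sum_i\Delta_i,\,S\min(K,T)\}$. This is $O(H)$ and $O(\sqrt{KT})$. The other draws belong to complete sweeps or are \emph{single draws}, by which we mean accepted draws outside $A$ and all draws from the first rejection on. Define
\[
Q(m)=C\big(\psi(m)/\rho^2+\log\log T+Z^2\big)
\]
for a large universal constant $C$. Note that $\log(K/\rho)=O(\psi(m)/\rho^2)$, and that $Q(m)\le4Q(j)$ for $j\ge m/4$.

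\paragraph{Complete sweeps.}
Let sweep $n$ have $m$ arms with average gap $D>0$, so that its regret is $mD$. In each of its rounds $t$, \eqref{eq:guard1} gives
\[
D\le\zeta_t+\frac{\gamma(T)+Z}{\sqrt n}+2b(t,n)+64\eps_p\le\zeta_t+\sqrt{Q(m)/n}.
\]
The second step uses Lemma~\ref{lem:sweep}(ii): the bound $t\le2Kn$ controls $c(t,n)$, and the failure of \eqref{eq:trigger} controls $\eps_p$. Put $r=\max\{2,\lfloor m/2\rfloor+1\}$. Then
\begin{equation}\label{eq:rank}
\Delta_2\le\Delta_r\le2D .
\end{equation}
Indeed, for $m\ge2$ at least half of the arms in the sweep have index at least $r$, and for $m=1$ the only arm is suboptimal. Call the sweep \emph{exceptional} if $\zeta_t\ge D/2$ in all of its rounds. Otherwise call it \emph{ordinary}, in which case
\begin{equation}\label{eq:sweep}
D\le2\sqrt{Q(m)/n}.
\end{equation}

\paragraph{Single draws.}
Every single draw satisfies the inequality in \eqref{eq:guard2}. For a single draw of a suboptimal arm $i$ in round $t$ with $N_i=n$, this gives
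\begin{equation}\label{eq:single}
(\Delta_i-\zeta_t)\sqrt n\le c(t,n)+3\gamma(t)+Z+\min\big\{16(c(t,n)+\gamma(t)),\,2w_{k_i}\sqrt n\big\}.
\end{equation}
Call the draw \emph{exceptional} if $\zeta_t\ge\Delta_i/2$. Otherwise call it \emph{ordinary}, in which case
\begin{equation}\label{eq:crude}
n\Delta_i^2=O\big(\log(t/n)+\log\lambda_t+\log(K/\rho)+Z^2\big).
\end{equation}

\paragraph{Exceptional rounds.}
By \eqref{eq:rank}, exceptional sweeps and draws cost at most $W=2\sum_{t\le T}\zeta_t\Ind[\zeta_t\ge\Delta_2/4]$ in total. Lemma~\ref{lem:dev} with $x=\Delta_2/4$ gives $\E[W]\le256/\Delta_2$. With $x=T^{-1/2}$ it gives $\E[W]\le66\sqrt T$. So it suffices to bound the cost of ordinary sweeps and draws.

\medskip\noindent\textbf{(A) The distribution-dependent bound.}
Divide the regret $mD$ of an ordinary sweep $n$ equally among the indices $j\in(r/2,r]$. There are at least $m/4$ of them, and each satisfies $j\ge2$ and $j\ge m/4$. By \eqref{eq:rank} and \eqref{eq:sweep}, index $j$ is charged at most $4D\le16\sqrt{Q(j)/n}$, and it is charged only if $n\le64Q(j)/\Delta_j^2$. Summing over $n$, ordinary sweeps cost at most
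\begin{equation}\label{eq:sweeptotal}
256\sum_{j\ge2}\frac{Q(j)}{\Delta_j}.
\end{equation}
Each value of $n\ge1$ occurs at most once per arm. By \eqref{eq:crude}, the ordinary single draws of arm $i$ cost $O((\log T+\log(K/\rho)+Z^2)/\Delta_i)$. Since $\E[Z^2]=O(1)$, \eqref{eq:A} follows.

\medskip\noindent\textbf{(B) The distribution-independent bound.}
Assign cost $D$ to each draw in an ordinary sweep and cost $\Delta_i$ to each ordinary single draw. We have $\log(t/n)\le\log K+\log_+(T/(Kn))$. By \eqref{eq:sweep} and \eqref{eq:crude}, a draw of an arm with count $n$ costs
\[
O\Big(\sqrt{Q(K)/n}+\sqrt{\log_+(T/(Kn))/n}\Big).
\]
The first terms sum to $O(\sqrt{Q(K)}\sum_i\sqrt{N_i(T)})=O(\sqrt{Q(K)KT})$. For each arm, the second terms sum to $O(\int_0^{T/K}\sqrt{\log(T/(Ks))/s}\,ds)=O(\sqrt{T/K})$. Taking expectations gives \eqref{eq:B}.

\medskip\noindent\textbf{(C) The asymptotic bound.}
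We may take $T$ large. Write $L=\log T$. Monotonicity gives $(k+1)/g(k)\le G$, so $g(x)\ge x/G$. The expectation of \eqref{eq:sweeptotal} is $O_*(\log L)$, which is absorbed by the error term in \eqref{eq:C}.

Fix $i\ge2$ and consider its ordinary single draws. By Lemma~\ref{lem:dev}, at most $16$ of them in expectation have $\zeta_t\ge\lambda_t^{-1/2}$. Consider any other one. By \eqref{eq:crude}, $n=O_*(\lambda_t+Z^2)$, and therefore $\zeta_t\sqrt n=O_*(1+Z)$. By the same bound on $n$ and the tail of $Z$, the event $\{Z^2>L\}$ contributes $O_*(1)$ to the expected number of these draws.

On $\{Z^2\le L\}$ we have $n=O_*(L)$, so $k_i\le\log_4n\le\log L$ for large $T$. Since $\sqrt n<2^{k_i+1}$, this gives $w_{k_i}\sqrt n=O_*(g(\log L))$. Moreover, $c(t,n)+3\gamma(t)\le\sqrt{2L}+O_*(\sqrt{\log L})$. Hence \eqref{eq:single} gives
\[
\Delta_i\sqrt n\le\sqrt{2L}+O_*\big(g(\log L)+Z\big).
\]
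Square this inequality and use $g(\log L)\le(1+\log L)^2=O(\sqrt L)$. The expected number of these draws is at most $2L/\Delta_i^2+O_*(\sqrt L\,g(\log L))$. Multiplying by $\Delta_i$ and summing over $i$ proves \eqref{eq:C}.\qed

\section{Proofs on the Lower Bounds}

In this appendix the arms are not sorted, and $H$ is the sum of the inverse gaps of the suboptimal arms. For a finite sequence of arms $\ba$, let $n_i(\ba)$ be the number of occurrences of arm $i$. Given the seed, the event that a run begins with $\ba$ is determined by the first $n_i(\ba)$ rewards of each arm $i$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $\beta>0$ satisfies $\E[\Reg(T)]\le\beta H$ on all models in the statement. We show that $\beta=\Omega(K/\rho^2)$ in (A)--(C), and that $\beta=\Omega(\log T)$ in (D).

Parametrize the means by $\mu_i=3/4-x_i/2$ with $x\in[0,1]^K$. One reward has Fisher information at most $4/3$ about $x_i$, in both the Gaussian and the Bernoulli case. For $\ba\in[K]^T$, let $p_\ba=p_\ba(x,U)$ be the probability of the sequence $\ba$ given the seed. Replicability says that $\E_U\sum_\ba p_\ba^2\ge1-\rho$ for every $x$. Let $h(p)=3p^2-2p^3$, so that $p^2\le h(p)\le9p/8$ and $h'(p)=6p(1-p)$. Define
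\[
F_i(x)=\E_U\sum_\ba\frac{h(p_\ba)}{\sqrt{\beta+n_i(\ba)}} .
\]
Let $\E_x$ refer to independent coordinates with density $f(s)=\frac32\sqrt s$ on $[0,1]$. This density is chosen to make both of the following finite:
\[
\E_x[1/x_i]=3,\qquad\E_x[f(x_i)^{-2}]=4/3 .
\]
Write $x^{(i)}$ for $x$ with its $i$-th coordinate set to $0$.

\medskip\noindent\textbf{(A) The functions $F_i$ vary slowly.}
Fix the seed and $\ba$. The derivative $\partial_ip_\ba$ is the covariance of the indicator of $\ba$ with the score of the first $n_i(\ba)$ rewards of arm $i$. These scores are independent across arms and have variances at most $4n_i(\ba)/3$. The indicator has variance at most $1/4$. By Cauchy--Schwarz, for any $v\in[0,\infty)^K$,
\[
\sum_i\frac{v_i\,|\partial_ip_\ba|}{\sqrt{\beta+n_i(\ba)}}\le\frac{\|v\|_2}{\sqrt3}.
\]
The derivatives are bounded uniformly in the seed, so we may differentiate under $\E_U$. Since $\E_U\sum_\ba h'(p_\ba)\le6\rho$, we obtain $\sum_iv_i|\partial_iF_i(x)|\le2\sqrt3\,\rho\|v\|_2$. Take $v_i=1/f(x_i)$. Then
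\begin{equation}\label{eq:var}
\sum_i\E_x\big[F_i(x)-F_i(x^{(i)})\big]\le\E_x\sum_i\frac{|\partial_iF_i(x)|}{f(x_i)}\le2\sqrt3\,\rho\sqrt{4K/3}=4\rho\sqrt K .
\end{equation}
The first inequality holds because averaging $|\partial_iF_i|/f(x_i)$ over $x_i$ gives $\int_0^1|\partial_iF_i|\,dx_i$.

\medskip\noindent\textbf{(B) $F_i$ is small on the face $x_i=0$.}
At $x^{(i)}$, arm $i$ is almost surely the unique best arm, $H=\sum_{j\ne i}2/x_j$, and every gap is at least $1/H$. By Markov's inequality, $\Prob[N_i(T)<T/2]\le\min\{1,2\beta H^2/T\}\le H\sqrt{2\beta/T}$. Hence
\[
F_i(x^{(i)})\le\tfrac98\,\E\big[(\beta+N_i(T))^{-1/2}\big]\le\tfrac98\sqrt{2/T}\,(1+H).
\]
Since $\E_x[1+H]\le6K$ and $T\ge K^3/\rho^2$, we get $\E_x[F_i(x^{(i)})]\le10\rho/\sqrt K$. With \eqref{eq:var},
\begin{equation}\label{eq:Fupper}
\E_x\sum_iF_i(x)\le14\rho\sqrt K .
\end{equation}

\medskip\noindent\textbf{(C) Small regret makes $\sum_iF_i$ large.}
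Fix $x$ with a unique best arm. The weights $p_\ba^2$ define a measure on pairs $(U,\ba)$ of mass at least $1/2$. Since $p_\ba^2\le p_\ba$, Jensen's inequality gives $F_i(x)\ge2^{-3/2}(\beta+\E[N_i(T)])^{-1/2}$. For suboptimal $i$ put $u_i=\Delta_i(\beta+\E[N_i(T)])$. The gaps are at most $1$, so $\sum_iu_i\le2\beta H$. The function $(u,w)\mapsto(uw)^{-1/2}$ is convex on the positive quadrant. Applying it to the $K-1$ pairs $(u_i,1/\Delta_i)$ yields
\[
\sum_iF_i(x)\ge2^{-3/2}\frac{(K-1)^2}{\sqrt{2\beta H\cdot H}}\ge\frac{K^2}{16\sqrt\beta\,H}.
\]
Let $\mathcal E$ be the event that the smallest coordinate of $x$ is at most half of the second smallest. The coordinates have distribution function $s^{3/2}$, so $\Prob[\mathcal E]=2^{-3/2}$. On $\mathcal E$ each suboptimal arm has $\Delta_j\ge x_j/4$, so $\E_x[H\Ind[\mathcal E]]\le12K$. By Cauchy--Schwarz, $\E_x[1/H]\ge\Prob[\mathcal E]^2/(12K)=1/(96K)$. Thus $\E_x\sum_iF_i(x)\ge K/(1536\sqrt\beta)$, and \eqref{eq:Fupper} gives $\beta=\Omega(K/\rho^2)$.

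\medskip\noindent\textbf{(D) The logarithmic term.}
This step is the standard two-model argument. Under the means $(1/2,1/4,\dots,1/4)$, some suboptimal arm $i$ has $\E[N_i(T)]\le16\beta$. Raise its mean to $3/4$ and denote the new law by $\Prob'$. The KL divergence between the two laws of the history is at most $16\beta$ \cite[Lemma 15.1]{LS20}. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS20} gives
\[
\Prob[N_i(T)\ge T/2]+\Prob'[N_i(T)<T/2]\ge\tfrac12e^{-16\beta}.
\]
Both models have gaps at least $1/4$ and $H\le4K$. Adding their regrets gives $8K\beta\ge Te^{-16\beta}/16$. Therefore $e^{17\beta}\ge T/(128K)\ge T^{2/3}/128$. Since $\beta=\Omega(1)$ by (C), we conclude that $\beta=\Omega(\log T)$.\qed

\subsection{Proof of Theorem~\ref{thm:test}}

Let $\Phi$ be the standard normal distribution function. We use the Neyman--Pearson lemma in the following form.

\begin{lem}\label{lem:np}
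Let two Gaussian models differ only in the mean of arm $i$, by $\delta$. Suppose that an event is determined by the first $n$ rewards of arm $i$ and by independent variables that have the same law in both models. Then its two probabilities satisfy $P'\le\Phi(\Phi^{-1}(P)+|\delta|\sqrt n)$. In particular, $|P-P'|\le|\delta|\sqrt n$.
\end{lem}

Suppose that the limit superior in Theorem~\ref{thm:test} is less than $\infty$ on a set $\mathcal M$ of positive measure. After shrinking $\mathcal M$ and relabeling the arms, we may assume $1>\mu_1>\dots>\mu_K$ on $\mathcal M$.

\medskip\noindent\textbf{(A) The number of draws reveals the gap.}
Fix $\mu\in\mathcal M$ and $i\ge2$. Let $T$ be large, $L=\log T$ and $n_i^*=2L/\Delta_i^2$. If the mean of arm $i$ is raised to $\mu_1+1/L$, regularity bounds the probability of $\{N_i(T)\le T/2\}$ by $2CL^{2C+1}e^{-L}\le\Phi(1-\sqrt{2L})$. The event $\{N_i(T)\le s\}$ involves only the first $\lfloor s\rfloor$ rewards of arm $i$. For $0\le s\le n_i^*$, Lemma~\ref{lem:np} gives
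\[
\Prob_\mu[N_i(T)\le s]\le\Phi\big(1-\sqrt{2L}+(\Delta_i+1/L)\sqrt s\big)\le\Phi\Big(2-\frac{\Delta_i^2(n_i^*-s)}{\sqrt{8L}}\Big).
\]
Integrating over $s$ gives $\E_\mu[(n_i^*-N_i(T))_+]=O_*(\sqrt L)$. By the definition of $\mathcal M$, we also have $\sum_{i\ge2}\Delta_i\E_\mu[N_i(T)-n_i^*]\le O_*(\sqrt L\,g(\log L))$. Together these give $\E_\mu|N_2(T)-n_2^*|=O_*(\sqrt L\,g(\log L))$. Put $T_k=\lfloor\exp(e^k)\rfloor$. Then there is an integer $M$, depending on $\mu$, such that
\begin{equation}\label{eq:l1}
\Delta_2\ge\frac1M\qquad\text{and}\qquad\E_\mu\Big|N_2(T_k)-\frac{2e^k}{\Delta_2^2}\Big|\le Me^{k/2}g(k)\quad\text{for all }k\ge1 .
\end{equation}

\medskip\noindent\textbf{(B) Isolating one infinite sequence.}
Given $\mu$ and a seed $u$, let $p_{\mu,u}(\ba)$ be the probability that the run follows the finite or infinite sequence $\ba$. Two runs with seed $u$ agree forever with probability $\sum_\ba p_{\mu,u}(\ba)^2$, where the sum is over infinite sequences. Since $\rho<1$, for each $\mu$ a set of seeds of positive probability admits an infinite $\ba$ with $p_{\mu,u}(\ba)>0$. The probabilities of the prefixes of $\ba$ decrease to $p_{\mu,u}(\ba)$. So there are a finite prefix $\bb$ and a rational $q>0$ with
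\begin{equation}\label{eq:atom}
p_{\mu,u}(\bb)\le3q/2\qquad\text{and}\qquad p_{\mu,u}(\ba)\ge q\ \text{ for some infinite extension $\ba$ of $\bb$}.
\end{equation}
This extension is unique. Condition \eqref{eq:atom} and the extension are measurable in $(\mu,u)$, because they are determined by the probabilities of finite sequences.

There are countably many triples $(M,\bb,q)$. For one of them, \eqref{eq:l1} and \eqref{eq:atom} hold on a set of pairs $(\mu,u)$ of positive measure. By Fubini's theorem, we may fix all means except $\mu_2$ and use $x=\Delta_2\in[1/M,1]$ as the parameter. We obtain a set $\Omega$ of pairs $(x,u)$, of measure $\omega>0$, on which both conditions hold.

For $(x,u)\in\Omega$, let $\ba_k(x,u)$ be the first $T_k$ entries of the extension, and let $\nu_k(x,u)=n_2(\ba_k(x,u))$. By \eqref{eq:l1}, $q\int_\Omega|\nu_k-2e^k/x^2|\le Me^{k/2}g(k)$. Put $M'=2M/(q\omega)$. By Markov's inequality, the set
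\[
\Omega_k=\big\{(x,u)\in\Omega:\ |\nu_k(x,u)-2e^k/x^2|\le M'e^{k/2}g(k)\big\}
\]
has measure at least $\omega/2$. Let $\mathcal K$ be the set of $k\ge1$ such that $g(k)\le e^{k/2}$ and $T_k$ is at least the length of $\bb$. The other indices contribute a finite amount to $\sum_k1/g(k)$, so
\begin{equation}\label{eq:div}
\sum_{k\in\mathcal K}1/g(k)=\infty .
\end{equation}
For $k\in\mathcal K$, we have $\nu_k\le M''e^k$ on $\Omega_k$, where $M''=2M^2+M'$.

\medskip\noindent\textbf{(C) Different sequences must be separated.}
Fix $u$, and denote the sections of $\Omega$ and $\Omega_k$ by $\Omega(u)$ and $\Omega_k(u)$. Let $s_k=q/(4\sqrt{M''e^k})$. Let $k\in\mathcal K$, and let $x,x'\in\Omega(u)$ satisfy $\nu_k(x,u)\le M''e^k$ and $\ba_k(x,u)\ne\ba_k(x',u)$. By \eqref{eq:atom}, the sequence $\ba_k(x,u)$ has probability at least $q$ at $x$ and at most $q/2$ at $x'$. Lemma~\ref{lem:np} gives $|x-x'|\ge2s_k$.

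For every $k\ge1$, let $O_k$ be the open $s_k$-neighborhood of $\Omega(u)$ in $\mathbb R$, and let $J_k$ be its number of connected components. Two points of $\Omega(u)$ in one component are joined by a chain in $\Omega(u)$ with steps shorter than $2s_k$. So for $k\in\mathcal K$, the sequence $\ba_k$ is the same at all points of $\Omega(u)$ in any component that meets $\Omega_k(u)$. The function $2e^k/x^2$ has slope at least $4e^k$ in absolute value on $(0,1]$. Hence each component contains at most $M'e^{-k/2}g(k)$ of the measure of $\Omega_k(u)$, and
\begin{equation}\label{eq:count}
|\Omega_k(u)|/g(k)\le M'J_ke^{-k/2}\qquad(k\in\mathcal K).
\end{equation}
On the other hand, each component of $O_k$ ends with an interval of length $s_k-s_{k+1}$ that is disjoint from $O_{k+1}$. Therefore
\[
\sum_{k\ge1}J_k(s_k-s_{k+1})\le\sum_{k\ge1}\big(|O_k|-|O_{k+1}|\big)\le1+2s_1 .
\]
The difference $s_k-s_{k+1}$ is a constant multiple of $e^{-k/2}$. By \eqref{eq:count}, $\sum_{k\in\mathcal K}|\Omega_k(u)|/g(k)$ is bounded by a constant that does not depend on $u$. Integrating over $u$ gives $(\omega/2)\sum_{k\in\mathcal K}1/g(k)<\infty$, which contradicts \eqref{eq:div}.\qed

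\subsection{Proof of Theorem~\ref{thm:lil}}

Let $\Prob_0$ refer to the Gaussian model with all means $1/2$. Generate a reference sequence $\ba$ by running the algorithm with seed $U$ on a separate dataset from this model. We generate $(U,\ba)$ in this way whichever model governs the actual run. Let $\tau$ be the first round in which the actual run, with seed $U$, departs from $\ba$. Replicability gives $\Prob_0[\tau=\infty]\ge1-\rho$.

Put $T_k=2^{k^2}$. The events $\{T_{k-1}<\tau\le T_k\}$ are disjoint, so infinitely many $k$ satisfy
\[
\Prob_0[T_{k-1}<\tau\le T_k]\le1/k .
\]
Take such a $k$ large, and let $T=T_k$. Let $\mathcal L_i$ be the event that arm $i$ occurs at most $3T/(2K)$ times among the first $T$ entries of $\ba$. At least $K/3$ of these events always hold. So some arm $i$ has $\Prob_0[\mathcal L_i,\ \tau=\infty]\ge(1-\rho)/3$. Let $\Prob_i$ refer to the model in which the mean of this arm is raised by $\delta=\sqrt{K(\log k)/T}$.

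We apply Lemma~\ref{lem:np} twice. First, $\delta\sqrt{T_{k-1}}\to0$ as $k\to\infty$, so
\[
\Prob_i[\mathcal L_i,\ \tau>T_{k-1}]\ge(1-\rho)/3-o(1).
\]
Second, the run follows $\ba$ until it departs. The event $\{\mathcal L_i,\ T_{k-1}<\tau\le T\}$ therefore involves at most the first $3T/(2K)$ rewards of arm $i$. Since $\Phi^{-1}(1/k)\sim-\sqrt{2\log k}$,
\[
\Prob_i[\mathcal L_i,\ T_{k-1}<\tau\le T]\le\Phi\big(\Phi^{-1}(1/k)+\sqrt{1.5\log k}\big)=o(1).
\]
Subtracting gives $\Prob_i[\mathcal L_i,\ \tau>T]\ge(1-\rho)/3-o(1)$. On this event, at least $T/4$ draws go to arms with gap $\delta$. Since $\log k\ge\frac12\log\log T$, the expected regret under $\Prob_i$ is at least
\[
\Big(\frac{1-\rho}{12\sqrt2}-o(1)\Big)\sqrt{KT\log\log T}.
\]
As $12\sqrt2<17$, the theorem follows.\qed

\end{document}
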